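# The Optimal Size of MILP Relaxations of Bounded Analytic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several nonconvex constraints with affine symmetries have mixed integer linear relaxations of error $\varepsilon$ with $O(\log(1/\varepsilon))$ variables and constraints. We determine what is possible without symmetry. Fix a subset of a box in $\mathbb{R}^n$, defined by finitely many equations and weak inequalities that are analytic on a neighborhood of the box. We prove that it has relaxations in binary and continuous variables of total size $O(\log^{\max(1,n/3)}(1/\varepsilon))$. For every $n\ge2$ this order is optimal in the worst case, even if arbitrary real coefficients are allowed. Logarithmic size is therefore attainable for all such constraints in at most three variables, and it fails for some constraints in four. It is also attainable for compact analytic curves and surfaces in any dimension. The bounds are asymptotic and count rows and columns; the matrices we construct are dense.

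**Key words:** Mixed integer programming, Nonconvex programming, Extended formulations, Analytic functions, Lower bounds

## 1. Introduction

A nonconvex constraint can be passed to a mixed integer linear programming (MILP) solver by enclosing its feasible set in a union of polyhedra. The number of polyhedra usually grows like a power of $1/\varepsilon$, where $\varepsilon$ is the error. General modeling techniques select among them with logarithmically many binary variables, but use continuous variables or constraints for each one [13, 20]. Throughout, we write $L=\log_2(1/\varepsilon)$.

For some constraints, the whole formulation can have size $O(L)$. Ben-Tal and Nemirovski [4] achieved this for the three-dimensional second-order cone. Nonconvex quadratic constraints were treated by Dong and Luo [9] and, starting from Yarotsky's sawtooth approximation [22], by Beach et al. [2, 3]. Gomez-Abejon and Hicks [12] identified a common mechanism: if affine maps carry each piece of the feasible set onto the others, one disjunction doubles the number of pieces. Their construction covers the bilinear surface, the parabola, the cone, the helix and the exponential curve, and they prove optimality in several cases.

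A general analytic constraint has no such symmetry, and it need not be a finite composition of constraints that do. For the graph of an analytic function of $d$ variables, the best bound we know of is $O(L^{d+1})$. It comes from writing the neural networks of Opschoor, Schwab and Zech [15] as MILPs [10]. Lower bounds obtained by counting polyhedra, as in [12], give only $\Omega(L)$. This leaves open whether logarithmic size requires any special structure, and what size is needed when there is none.

We answer both questions for formulations whose integer variables are binary. Every fixed compact set of dimension $d$ with an analytic description (Definition 3) has relaxations of size
$$O\big(L^{\max(1,\,(d+1)/3)}\big),$$
and a full-dimensional set in $\mathbb{R}^n$ obeys the same bound with $d=n-1$. Singularities and inequalities are allowed. For every $d\ge1$, some analytic graphs require this order. Table 1 summarizes the comparison.

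**Table 1.** Worst-case size for the graph of an analytic function of $d$ variables over a box

| Dimension | Upper bound from [10, 15] | Theorems 2 and 3 |
|---|---|---|
| $d=1$ | $O(L^2)$ | $\Theta(L)$ |
| $d=2$ | $O(L^3)$ | $\Theta(L)$ |
| $d\ge3$ | $O(L^{d+1})$ | $\Theta(L^{(d+1)/3})$ |

The main step is to evaluate a polynomial with $L$ variable coefficients to about $L$ bits, using a formulation of the same order of size as a single multiplication. We borrow several classical ideas. They are multiplication by evaluation and interpolation [18], reading a product from a lowest-order term [6], the transposition principle [7], digit blocks of doubling length [8], the matrix arrangement of coefficients [16], and the extraction of data from the digits of a coefficient [1]. The lower bound combines the counting of sign patterns [11, 21] with the entropy estimate for analytic functions [14]. Counting was applied to extended formulations by Rothvoß [17].

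Section 2 develops the formulation for polynomial evaluation. Section 3 derives the relaxations and proves the matching lower bounds. Section 4 discusses the scope of the results.

## 2. General Construction

We first fix the measure of size.

DEFINITION 1. Let $S\subset\mathbb{R}^n$ be compact. A *MILP relaxation of $S$ with error $\varepsilon$* is a system of linear inequalities with real coefficients, in $x\in\mathbb{R}^n$ and additional continuous and binary variables, whose projection $R$ onto $x$ satisfies
$$S\subseteq R\subseteq S+[-\varepsilon,\varepsilon]^n.$$
Its *size* is the number of variables plus the number of inequalities. We denote the smallest possible size by $\sigma(S,\varepsilon)$.

For the graph of a Lipschitz function $f$ over a box, with the box bounds included in the system, this error agrees with $\max|y-f(x)|$ up to a constant factor.

Applying a constant matrix to a vector of affine expressions adds nothing to the size. We therefore measure only the part of a linear map that depends on binary variables. Let $t$ range over a given set of binary vectors. A mixed binary linear system *forces* a quantity $z(t)$ if, for every $t$, the system is feasible and a designated vector of affine expressions equals $z(t)$ in every solution.

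DEFINITION 2. A family of matrices $T(t)$ has *cost* at most $s$ if
$$T(t)=D+C(I-ZA)^{-1}ZB,\qquad Z=\operatorname{diag}(z(t)),\tag{1}$$
where $A,B,C,D$ are constant and $I-ZA$ is invertible for every $t$. Here $z(t)$ must be a binary vector of length at most $s$, forced by a system with at most $s$ constraints and new variables in total.

Binary digits that have already been forced may be treated as part of $t$, provided we pay once for the system that forces them.

LEMMA 1. *(a) Constant matrices have cost zero. The cost of a sum, product or direct sum is at most the sum of the costs.*

*(b) A family and its transpose have the same cost.*

*(c) Suppose that $T(t)$ has cost $s$ and that $u$ is a vector of affine expressions ranging over a bounded set. Then $O(s)$ constraints and new variables produce affine expressions equal to $T(t)u$, without restricting $t$ or $u$.*

*Proof.* Equation (1) says that $T(t)u=Du+Cw$, where $w$ is the unique solution of $w=Z(Bu+Aw)$. Placing two such systems side by side or in sequence gives a block triangular system of the same form. This proves (a).

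For (b), we have $\det(I-ZA^\top)=\det(I-ZA)$, and the transpose of $(I-ZA)^{-1}Z=Z(I-AZ)^{-1}$ is $(I-ZA^\top)^{-1}Z$.

For (c), force $z=z(t)$ and impose
$$|w_j|\le Uz_j,\qquad |w_j-(Bu+Aw)_j|\le U(1-z_j)\qquad\text{for all }j.\tag{2}$$
These inequalities imply $w=Z(Bu+Aw)$. Conversely, the solution of that equation satisfies (2) if the constant $U$ is large enough. □

We write $[k]=\{0,\dots,k-1\}$. From now on, $W$ is a sufficiently large power of $64$ and $\ell=\log_2W$. All implied constants in this section are absolute.

The next lemma collects familiar formulations. Part (b) is the chain of disjunctions of [12] for the exponential curve.

LEMMA 2. *Let $\tau$ be an affine function of $t$ with values in $[2^b]$, where $b\ge1$.*

*(a) The scalar $\tau$ has cost $O(b)$, with $A=0$ and $D=0$ in (1).*

*(b) For every constant $\lambda>0$, the scalar $\lambda^\tau$ has cost $O(b)$.*

*Proof.* The equation $\tau=\sum_{j<b}2^jz_j$ forces the digits of $\tau$ and gives (a). For (b), apply Lemma 1(a) to $\lambda^\tau=\prod_{j<b}\big(1+(\lambda^{2^j}-1)z_j\big)$. □

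We will also use *rounded products*. Given the digits of two numbers in $2^{-2W}\mathbb{Z}\cap[0,1]$, form their product by Lemma 2(a), expand it in binary, and discard the digits below $2^{-2W}$. This forces the digits of the result with size $O(W)$. By induction, a monomial of degree $e\ge1$ formed from exact inputs by rounded products lies below its true value by at most $(e-1)2^{-2W}$.

### 2.1. Multiplying a Vector by a Number

Lemma 2 multiplies $N$ variables by a $b$-bit number at cost $O(Nb)$. Sharing the disjunctions among the coordinates is much cheaper.

LEMMA 3. *Let $a,k,m\ge2$ be integers, and let $\tau\in[2^b]$ be given by its digits. If $N\le\lceil k^{m-1}/m\rceil$, then $\tau I_N$ has cost*
$$O\Big((a+k)^m\big(ba^{-m}+ma\log(a+k)\big)\Big),$$
*with $A=0$ and $D=0$ in (1).*

*Proof.* Let $c=\lceil b/a^m\rceil$ and $\beta_i=2^{ca^{i-1}}$ for $i=1,\dots,m$. Writing $\tau$ in base $2^c$ gives
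$$\tau=g(\beta),\qquad g(Y)=\sum_{\alpha\in[a]^m}\tau_\alpha Y^\alpha,$$
where each $\tau_\alpha\in[2^c]$ is linear in the binary digits of $\tau$.

The total degree takes at most $mk$ values on $[k]^m$. Hence there is a set $\Gamma\subseteq[k]^m$ of $N$ exponents with the same total degree. Encode $u\in\mathbb{R}^\Gamma$ by
$$p_u(Y)=\sum_{\gamma\in\Gamma}u_\gamma(Y-\beta)^\gamma .$$
This polynomial is homogeneous in $Y-\beta$, and $g$ equals $\tau$ plus terms of positive degree in $Y-\beta$. For every $\gamma\in\Gamma$, the coefficient of $(Y-\beta)^\gamma$ in $gp_u$ is therefore $\tau u_\gamma$.

The product $gp_u$ has degree less than $a+k$ in each variable. Its coefficients are thus constant linear functions of the values $g(y)p_u(y)$ for $y\in[a+k]^m$. Each $p_u(y)$ is a constant linear form in $u$. Each $g(y)$ is linear in the digits of $\tau$ and is a nonnegative integer smaller than $2^ca^m(a+k)^{ma}$. Applying Lemma 2(a) at each of the $(a+k)^m$ points proves the claim. □

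COROLLARY 1. *Let $\tau\in[2^{3W}]$ be given by its digits. Then $\tau I_N$ has representations with $A=0$ and $D=0$ of the following costs:*

*(a) $O(W)$, if $N\le W2^{-\ell^{2/3}}$;*

*(b) $O(W^{7/6}+N\ell^{20})$, for every $N$.*

*Proof.* For (a), take $m=\lceil\sqrt\ell\,\rceil$, $a=\lfloor W^{1/(m+2)}\rfloor$ and $k=\lfloor a/m\rfloor$. Then $(a+k)^m\le3a^m$, and $m\log(a+k)\le a$ for large $W$. The cost in Lemma 3 is $O(W+a^{m+2})=O(W)$. Since $k\ge W^{1/(m+2)}/(2m)$, we also have
$$k^{m-1}/m\ \ge\ W^{1-3/(m+2)}(2m)^{-m}=W2^{-O(\sqrt\ell\log\ell)}\ \ge\ N.$$

For (b), take $a=\ell^8$, $m=\lceil\ell/\log_2a\rceil$ and $k=am$. Then $m\le\ell$, $W\le a^m<aW$ and $(a+k)^m\le3k^m$. A block of $\lceil k^{m-1}/m\rceil$ coordinates costs $O(k^mma\log k)$, which is $O(m^3a^2\log k)=O(\ell^{20})$ per coordinate. Split the $N$ coordinates into such blocks. There is at most one incomplete block, and it costs $O(W^{7/6})$ because $k^m\le a^m\ell^m\le(aW)^{9/8}$. □

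### 2.2. Shifting a Polynomial

Translation of the argument acts linearly on polynomials of degree less than $N$. A chain of disjunctions applies an $m$-bit translation at cost $O(Nm)$. For large $N$, the factor $m$ can be replaced by its logarithm.

LEMMA 4. *Let $m\ge2$ and $\tau=\sum_{i=1}^m2^{i-1}t_i$, with $t\in\{0,1\}^m$.*

*(a) If $\lambda>0$ is constant and $N\ge m^m$, then $\lambda^\tau I_N$ has cost $O(N\log m)$.*

*(b) If $\delta>0$ is constant and $N\ge m^{2m}$, then the map $p(Y)\mapsto p(Y+\delta\tau)$ on polynomials of degree less than $N$ has cost $O(N\log m)$.*

*Proof.* (a) By splitting the coordinates into blocks, we may assume $N=m^m$. Consider the polynomials in $m$ variables of degree at most $m$ in each. This space has dimension $(m+1)^m\le3N$. Let $V$ be the invertible map that evaluates them at the points $(2^{\xi_1},\dots,2^{\xi_m})$ for $\xi\in[m+1]^m$, and put
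$$P_t=V^{-1}\operatorname{diag}\big(2^{\langle\xi,t\rangle}\big)V.$$
Every exponent $\langle\xi,t\rangle$ is an integer between $0$ and $m^2$. By Lemma 2(b), both $P_t$ and $P_t^{-1}$ have cost $O(N\log m)$.

For $\gamma\in[m]^m$, the monomial $Y^{\gamma+t}$ still belongs to the space, so $P_tY^\gamma=Y^{\gamma+t}$. Let $\Lambda$ be the constant map that multiplies each monomial $Y^\gamma$ by $\lambda^{\sum_i2^{i-1}\gamma_i}$. Then
$$\Lambda^{-1}P_t^{-1}\Lambda P_t\,Y^\gamma=\lambda^\tau Y^\gamma\qquad\text{for all }\gamma\in[m]^m.$$
On the span of these $N$ monomials, this is the required map.

(b) Form $G(Y)=\sum_{j<2N}p(j\delta)Y^j$, which is a constant linear function of $p$. Since $\tau<N$, the polynomial $Y^{N-\tau}G(Y)$ has degree less than $3N$. For $j\in[N]$, its coefficient of $Y^{N+j}$ is $p(j\delta+\delta\tau)$. These $N$ values determine $p(Y+\delta\tau)$ by a constant linear map.

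Let $q=\lceil\sqrt{3N}\,\rceil\ge m^m$. We recover $Y^{N-\tau}G(Y)$ by interpolation at the points $2^j$, $j\in[q^2]$. Apart from constant maps, this requires only the diagonal matrix with entries $2^{-j\tau}$. For $j=j_1+qj_2$ with $j_1,j_2\in[q]$,
$$2^{-j\tau}=(2^{-j_1})^\tau\,(2^{-qj_2})^\tau .$$
The matrix is thus a product of two matrices, each of which is, after a permutation, a direct sum of $q$ blocks of the form $\lambda^\tau I_q$. By (a), its cost is $O(q^2\log m)$. □

### 2.3. Evaluating a Polynomial

Let $X_W=2^{-W}\mathbb{Z}\cap[0,1/16)$. To evaluate a polynomial at $x\in X_W$, we first use the leading digits of $x$ and Lemma 4 to lower its degree. Corollary 1 then handles all the remaining digits at once.

THEOREM 1. *For $x\in X_W$, given by its digits, there are nonnegative vectors $u(x),v(x)\in\mathbb{R}^W$ with*
$$0\le x^i-u_i(x)\le2^{-W},\qquad 0\le x^i-v_i(x)\le2^{1-W}\qquad(i\in[W]),$$
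*such that the following hold.*

*(a) The row vector $u(x)^\top$ has cost $O(W)$.*

*(b) The entries of $v(x)$ belong to $2^{-36W}\mathbb{Z}$. For every $M$, the direct sum $I_M\otimes v(x)^\top$ of $M$ copies of $v(x)^\top$ has cost $O(MW+W^{4/3})$.*

*Proof.* Let $K\le\ell^{2/3}+2$ be a positive integer, chosen below. Write $x=h_0+\dots+h_K$. For $k<K$, the block $h_k$ consists of the binary digits of $x$ in positions $2^{k+2}+1,\dots,2^{k+3}$, and $h_K$ consists of the remaining digits. Thus $0\le h_k<16^{-2^k}$ for every $k$.

Call a sequence of integers $\mathbf i=(i_0\ge\dots\ge i_K\ge i_{K+1}=0)$ a *path*. Define its term and its weight by
$$\pi(\mathbf i)=\prod_{k=0}^K\binom{i_k}{i_{k+1}}h_k^{\,i_k-i_{k+1}},\qquad
\omega(\mathbf i)=\sum_{k=0}^K2^ki_k=\sum_{k=0}^K(2^{k+1}-1)(i_k-i_{k+1}).$$
The multinomial theorem gives $x^i=\sum_{i_0=i}\pi(\mathbf i)$. It also gives
$$\sum_{i_0=i}2^{\omega(\mathbf i)}\pi(\mathbf i)=\Big(\sum_k2^{2^{k+1}-1}h_k\Big)^i\le\Big(\tfrac12\sum_k4^{-2^k}\Big)^i\le1.$$
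Consequently,
$$\sum_{i_0=i,\ \omega(\mathbf i)>W}\pi(\mathbf i)\le2^{-W}.\tag{3}$$

Next, for $k<K$, we bound the cost of shifting a polynomial of degree at most $W/2^k$ by $h_k$. Let $\mu$ be the power of two in $[\ell^{3/4},2\ell^{3/4})$. Split the $2^{k+2}$ digits of $h_k$ into groups of $m_k=\min(2^{k+2},\mu)$ consecutive digits. For large $W$ we have $W/2^k\ge\sqrt W\ge\mu^{2\mu}$, so Lemma 4(b) applies to each group. The shift therefore costs
$$O\Big(W\frac{\log m_k}{m_k}\Big)=O\Big(W\Big(\frac{k+2}{2^k}+\frac{\log\mu}{\mu}\Big)\Big).\tag{4}$$

*Part (a).* Take $K=\lceil\ell^{2/3}\rceil+1$. Start from $p_0(Y)=\sum_{i<W}c_iY^i$, and let $p_{k+1}$ be $p_k(Y+h_k)$ truncated to degree at most $W/2^{k+1}$. Then
$$p_K(h_K)=\sum_{i<W}c_iu_i(x),$$
where $u_i(x)$ is the sum of $\pi(\mathbf i)$ over the paths with $i_0=i$ and $2^ki_k\le W$ for all $k$. Every omitted path has weight greater than $W$, so (3) gives the stated accuracy. Since $K\log\mu/\mu\to0$, the costs (4) add up to $O(W)$.

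It remains to evaluate $p_K$, which has at most $W2^{-\ell^{2/3}}$ coefficients. Let $J$ be the nilpotent matrix that moves every coefficient down one degree. Then $p_K(h_K)$ is the first entry of $(I-h_KJ)^{-1}$ applied to the coefficient vector. Corollary 1(a) gives $h_KI=CZB$ at cost $O(W)$. We have $\det(I-ZBJC)=\det(I-h_KJ)=1$ and
$$(I-h_KJ)^{-1}=I+C(I-ZBJC)^{-1}ZBJ .$$
This has the form (1) with the same $Z$, so it also costs $O(W)$.

*Part (b).* Take $K=\lceil20\log_2\ell\rceil$. To control denominators, we must discard the paths whose total weight is too large. We do so by keeping track of an approximate weight.

Let $q_k$ be the least power of two that is at least $(k+1)^2$, and let $\Delta_k=W/q_k$. Then $\Delta_{k+1}$ divides $\Delta_k$, and $\sum_k\Delta_k<2W$. Retain a path if
$$2^ki_k\le W\ \text{ for all }k,\qquad\text{and}\qquad\sum_{k=0}^K\Delta_k\lfloor2^ki_k/\Delta_k\rfloor\le W.\tag{5}$$
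Every path of weight at most $W$ is retained, and every retained path has weight less than $3W$.

At stage $k$, keep a polynomial $p_{k,r}$ of degree at most $W/2^k$ for each $r\in\Delta_k\mathbb{Z}\cap[0,W]$. The index $r$ records the partial sum in (5). Initially $p_{0,0}=\sum_{i<W}c_iY^i$ and $p_{0,W}=0$. To pass to stage $k+1$, shift every $p_{k,r}$ by $h_k$ and add its term of degree $i$ to $p_{k+1,r'}$, where
$$r'=r+\Delta_{k+1}\lfloor2^{k+1}i/\Delta_{k+1}\rfloor.$$
Discard the term if $r'>W$ or $2^{k+1}i>W$. This redistribution is a constant linear map. Stage $k$ has $O((k+1)^2)$ polynomials, and $K^3\log\mu/\mu\to0$. By (4), all the stages together still cost $O(W)$. Their output $p_K=\sum_rp_{K,r}$ has $O(W\ell^{-20})$ coefficients.

We now evaluate $p_K$ with rounded powers of $h_K$. Let $E=W^{1/6}$. Using $O(E)$ rounded products, form numbers $\eta_{l,j}$ approximating $h_K^{jE^l}$ for $l\in[6]$ and $j\in[E]$. For $i=\sum_lj_lE^l$ with $j_l\in[E]$, set $\eta_i=\prod_l\eta_{l,j_l}$. Then
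$$\eta_i\in2^{-12W}\mathbb{Z},\qquad 0\le h_K^i-\eta_i\le W2^{-2W}.$$
Replacing $Y^i$ by $\eta_i$ in $p_K$ gives a linear form $\sum_ic_iv_i(x)$, and this defines $v(x)$. In other words, $v_i(x)$ is the sum of the terms of the retained paths with $i_0=i$, with the factor $h_K^{i_K}$ replaced by $\eta_{i_K}$.

By the multinomial theorem, the replacement lowers this sum by at most
$$(1+h_0+\dots+h_{K-1})^i\,W2^{-2W}\le(17/16)^WW2^{-2W}\le2^{-W}.$$
Together with (3), this gives the stated accuracy. For a retained path, the product of the factors with $k<K$ belongs to $2^{-24W}\mathbb{Z}$, because
$$\sum_{k<K}2^{k+3}(i_k-i_{k+1})\le8\,\omega(\mathbf i)<24W.$$
Hence $v_i(x)\in2^{-36W}\mathbb{Z}$.

Finally, consider $M$ input polynomials. The shifts cost $O(MW)$ and leave $O(MW\ell^{-20})$ coefficients. For each pair $(l,j)$, collect from all $M$ polynomials the coefficients whose degree has $l$-th base-$E$ digit equal to $j$. Multiply them by $\eta_{l,j}$ with one application of Corollary 1(b). There are $6E$ groups, and each coefficient belongs to six of them. Including the rounded products, the cost is
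$$O(EW+EW^{7/6}+MW)=O(W^{4/3}+MW).\qquad\square$$

## 3. Optimal Formulations

We can now state the main results.

DEFINITION 3. A *basic analytic set* is a subset of a compact box defined by finitely many conditions $g_j(x)\le0$ or $g_j(x)=0$, where each $g_j$ is real analytic on a neighborhood of the box. A *bounded analytic constraint* is a finite union of coordinate projections of basic analytic sets.

These sets are compact and subanalytic [5], and we use no other property of them. The dimension of such a set is the largest dimension of a submanifold that it contains.

THEOREM 2. *Let $S\subset\mathbb{R}^n$ be a nonempty bounded analytic constraint, and let $d=\min(\dim S,\,n-1)$. As $\varepsilon\to0$,*
$$\sigma(S,\varepsilon)=O\big(L^{\max(1,\,(d+1)/3)}\big).$$
*The bound is attained with rational coefficients of bit length polynomial in $L$. The implied constants depend on $S$.*

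For a function $f$ on $[-1,1]^d$, let $S_f\subset\mathbb{R}^{d+1}$ be its graph. For $\alpha\in\mathbb{Z}_{\ge0}^d$, let $T_\alpha(x)=\prod_kT_{\alpha_k}(x_k)$ be the corresponding product of Chebyshev polynomials.

THEOREM 3. *(a) If $f$ is analytic on a neighborhood of $[-1,1]^d$ and is not affine on that cube, then $\sigma(S_f,\varepsilon)=\Omega(L)$.*

*(b) Let $d\ge2$ and $\rho>1$. Let*
$$f=\sum_\alpha\xi_\alpha\,\rho^{-|\alpha|}\,T_\alpha,\tag{6}$$
*where the $\xi_\alpha$ are independent and uniform on $[-1,1]$. Then $f$ is analytic on a neighborhood of $[-1,1]^d$. There is a constant $c=c(d,\rho)>0$ such that, with probability one,*
$$\sigma(S_f,\varepsilon)\ge cL^{(d+1)/3}\qquad\text{for all sufficiently small }\varepsilon.$$

COROLLARY 2. *For $n\ge2$, every bounded analytic constraint in $\mathbb{R}^n$ has relaxations of size $O(L^{\max(1,n/3)})$, and some require size $\Omega(L^{\max(1,n/3)})$.*

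*Proof.* Use Theorem 2, and Theorem 3 with $d=n-1$. □

Theorem 2 will follow from a statement about a single power series, which we prove in Sections 3.1 and 3.2.

LEMMA 5. *Fix $d\ge2$, and let $f(x)=\sum_\alpha c_\alpha x^\alpha$ be a power series in $d$ variables with $|c_\alpha|\le1$. For large $W$, there is a system of size $O(W^{(d+1)/3})$ that, given the digits of $x\in X_W^d$, forces a number $y$ with $|y-f(x)|\le2^{-W/2}$.*

In both cases of the proof, we discard the terms with $\alpha\notin[W]^d$. This changes $f(x)$ by $O(16^{-W})$. We round each remaining coefficient toward zero to a number $\tilde c_\alpha\in2^{-W}\mathbb{Z}$.

### 3.1. Curves and Surfaces

*Proof of Lemma 5 for $d=2$.* Let $H$ be the constant $W\times W$ matrix $(\tilde c_{ij})$, and put
$$y=u(x_1)^\top H\,u(x_2).$$
By Theorem 1(a) and Lemma 1(a, b), this scalar has cost $O(W)$. Lemma 1(c), applied to the constant input $1$, forces it with size $O(W)$. Each of its $W^2$ terms differs from the corresponding term of $f(x)$ by at most $3\cdot2^{-W}$, so the total error is at most $2^{-W/2}$. □

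### 3.2. Higher-Dimensional Constraints

For $d\ge3$, a matrix of order $W^{(d+1)/3}$ has fewer entries than there are coefficients. We store several coefficients in each entry, evaluate several polynomials at once, and separate the results by their digits. The bound on denominators in Theorem 1(b) is what makes this separation possible.

*Proof of Lemma 5 for $d\ge3$.* Let $q=W^{1/3}$, $\mathcal I=[q]^{d-2}$ and $M=|\mathcal I|$. Then
$$MW=W^{(d+1)/3}\ge W^{4/3}.$$
Every $\alpha\in[W]^d$ can be written uniquely as $(i,\,j,\,a+qb+q^2e)$, with $i,j\in[W]$ and $a,b,e\in\mathcal I$.

Let $x'=(x_3,\dots,x_d)$. Use rounded products to form vectors $\phi,\chi,\psi\in\mathbb{R}^{\mathcal I}$ whose entries $\phi_a,\chi_b,\psi_e$ approximate $(x')^a$, $(x')^{qb}$ and $(x')^{q^2e}$. Each monomial of degree at least two in these lists is a product of two earlier ones. So $O(M)$ rounded products suffice, and their total size is $O(MW)$.

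For $e\in\mathcal I$, define
$$F_e=\sum_{i,j,a,b}\tilde c_{(i,\,j,\,a+qb+q^2e)}\;\phi_a\,v_i(x_1)\;\chi_b\,v_j(x_2).$$
The five factors have denominators dividing $2^W$, $2^{2W}$, $2^{36W}$, $2^{2W}$ and $2^{36W}$. Thus $F_e\in2^{-77W}\mathbb{Z}$, and $|F_e|\le W^d<2^W$. It follows that
$$G_e=2^{77W}(F_e+2^W)$$
is an integer in $[Q]$, where $Q=2^{79W}$.

Fix a bijection $r:\mathcal I\to[M]$. Define a constant matrix $H$ of order $MW$ by
$$H_{(a,i),(b,j)}=\sum_{e\in\mathcal I}Q^{r(e)}\,\tilde c_{(i,\,j,\,a+qb+q^2e)}.$$
We then have the exact identity
$$\sum_eQ^{r(e)}F_e=\phi^\top\big(I_M\otimes v(x_1)^\top\big)\,H\,\big(I_M\otimes v(x_2)\big)\,\chi .\tag{7}$$
The factors $\phi^\top$ and $\chi$ cost $O(MW)$ by Lemma 2(a). The two factors involving $v$ cost $O(MW)$ by Theorem 1(b) and Lemma 1(b). Hence (7) is forced by a system of size $O(MW)$.

The integer $\sum_eQ^{r(e)}G_e$ is an affine function of (7). One equation with $79WM$ new binary variables forces its binary expansion. Its base-$Q$ digits are the numbers $G_e$, so every $F_e$ is an affine function of the new variables. With $M$ more applications of Lemma 2(a), we force
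$$y=\sum_e\psi_eF_e .$$
The total size is $O(MW)$. When expanded, $y$ has $W^d$ terms. Each is a product of six factors in $[-1,1]$, and each factor is within $2^{1-W}$ of its exact value. Therefore
$$|y-f(x)|\le12\,W^d2^{-W}+O(16^{-W})\le2^{-W/2}.\qquad\square$$

### 3.3. Implicit Constraints and Inequalities

We use two standard results on subanalytic sets.

The first is Hironaka's uniformization theorem [5, Theorem 0.1]: every closed subanalytic set is the image, under a proper real analytic map, of a real analytic manifold of the same dimension. If the set is compact, so is the manifold.

The second is that the bounded subanalytic subsets of Euclidean spaces are the bounded definable sets of an o-minimal structure [19]. In particular, a bounded set defined from them by a first-order formula is again subanalytic, and a bounded subanalytic subset of the line has finitely many components. Taking closures does not increase the dimension of these sets, and a projection with finite fibers preserves it.

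*Proof of Theorem 2.* We may assume that $\varepsilon$ is a power of two. We first prove the bound $O(L^{(d'+1)/3})$ for any compact subanalytic set $S$, where $d'=\max(2,\dim S)$.

Write $S=\varphi(\mathcal M)$, with $\mathcal M$ a compact analytic manifold of dimension at most $d'$ and $\varphi$ analytic. In a chart around any point, $\varphi$ extends holomorphically to a complex neighborhood. After a dilation and a translation of the coordinates, the point is $(1/32,\dots,1/32)$ and the neighborhood contains the closed unit polydisc. By Cauchy's estimates, the Taylor coefficients of $\varphi$ at the origin are bounded by some integer.

By compactness, finitely many of the cubes $(0,1/16)^{\dim\mathcal M}$ in these charts cover $\mathcal M$. In each chart, apply Lemma 5 to every coordinate of $\varphi$, after dividing by the coefficient bound and adding unused variables if $\dim\mathcal M<d'$. We obtain a system of size $O(W^{(d'+1)/3})$ that forces a vector $y$ within $O(2^{-W/2})$ of $\varphi(\theta)$, for every grid point $\theta$.

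Leave the digits of $\theta$ free. Take the least admissible $W$ for which every output $y$ is within $\varepsilon/2$ of $S$, and every point of $S$ is within $\varepsilon/2$ of some output. Since $\varphi$ is Lipschitz on each cube, $W=O(L)$. Include the systems for all the charts, and require $\|x-y\|_\infty\le\varepsilon/2$ for at least one of them. This last disjunction needs $O(1)$ binary variables and big-M constraints. The result is a relaxation of error $\varepsilon$, which proves the size bound when $\dim S<n$.

Now suppose that $\dim S=n$. Let $\mathcal E$ be the set of triples $(x',a,b)\in\mathbb{R}^{n-1}\times\mathbb{R}\times\mathbb{R}$ for which $[a,b]$ is a connected component of $\{x_n:(x',x_n)\in S\}$. This set is bounded and definable, with finite fibers over $x'$. Its closure $\bar{\mathcal E}$ is thus compact and subanalytic, of dimension at most $n-1$. Since $S$ is closed,
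$$S=\{(x',\,a+\lambda(b-a)):(x',a,b)\in\bar{\mathcal E},\ 0\le\lambda\le1\}.$$
Take a relaxation of $\bar{\mathcal E}$ with error $\varepsilon/2$ from the first part. Restrict $\lambda$ to a sufficiently fine dyadic grid with $O(L)$ digits, and form $\lambda(b-a)$ by Lemmas 1(c) and 2(a). Require $x$ to lie within $\varepsilon/2$ of $(x',a+\lambda(b-a))$. This gives a relaxation of $S$ with error $\varepsilon$ and adds $O(L)$ to the size.

It remains to bound the coefficients. The constant matrices in our construction come from evaluation and interpolation at dyadic points, powers of two, rounded Taylor coefficients and rearrangements of coordinates. Their dimensions and the bit lengths of their entries are polynomial in $W$. Lemma 1(a) combines polynomially many of them, and each occurrence enters any resulting product at most once. The combined matrices therefore have polynomial bit length as well. By Cramer's rule, so do valid constants $U$ in (2). □

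### 3.4. Lower Bounds

Part (a) of Theorem 3 is the usual midpoint argument, as in [12]. For part (b), we show that formulations of size $s\ge L$ can describe only $2^{O(s^3)}$ different sets at resolution $\varepsilon$, however precise their coefficients are.

We use Warren's theorem [21] in the form given in [11]: if $m\ge p$, then $m$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables realize at most $(8e\Delta m/p)^p$ sign vectors in $\{-,0,+\}^m$.

Fix a cube in $\mathbb{R}^n$ with integer vertices, and let $L$ be a positive integer. Divide the cube into closed cells of side $2^{-L}$. The *pattern* of a formulation is the set of cells met by its projection $R$.

LEMMA 6. *The formulations of size at most $s$ have at most $2^{O(s^2(s+L))}$ patterns. The implied constant depends only on the cube.*

*Proof.* Add zero rows and columns so that the formulation has $s$ inequalities, $s$ continuous variables (including $x$) and $s$ binary variables. It is then specified by $p=s(2s+1)$ real parameters.

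Fix a cell and a value of the binary variables. Whether the corresponding polyhedron has a point with $x$ in the cell is the feasibility question for a system $A'w\le b'$. This system has $s+2n$ rows and $s$ columns, and its entries are affine in the parameters.

By Farkas' lemma, the system is infeasible exactly when some extreme ray $\lambda$ of $\{\lambda\ge0:\lambda^\top A'=0\}$ satisfies $\lambda^\top b'<0$. The support of such a ray is a minimally dependent set of rows of $A'$. By Cramer's rule, after scaling, the entries of $\lambda$ and the number $\lambda^\top b'$ are signed minors of $(A'\mid b')$. Feasibility is therefore determined by the signs of the minors of that matrix. There are $2^{O(s)}$ minors, each of degree at most $s+1$ in the parameters.

There are $2^{O(L)}$ cells and $2^s$ binary vectors. The pattern is thus determined by the signs of $2^{O(s+L)}$ polynomials of degree at most $s+1$. Warren's theorem, with polynomials repeated if necessary, gives the bound. □

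*Proof of Theorem 3.* (a) Choose a segment along which the second derivative of $f$ is bounded away from zero. A relaxation with $\nu$ binary variables is a union of at most $2^\nu$ convex sets. Among the points of the graph over $2^\nu+1$ equally spaced points of the segment, two lie in the same set. Their midpoint has vertical distance $\Omega(4^{-\nu})$ from the graph. Since $f$ is Lipschitz, $\varepsilon=\Omega(4^{-\nu})$, and so $\nu=\Omega(L)$.

(b) For $1<\rho'<\rho$, we have $|T_k(z)|\le(\rho')^k$ on a complex neighborhood of $[-1,1]$. Hence (6) is analytic near $[-1,1]^d$, and all functions of this form share a bound and a Lipschitz constant. Fix a cube that contains all their graphs. By monotonicity of $\sigma$, it suffices to consider $\varepsilon=2^{-L}$ with $L$ an integer.

Suppose that two functions $f,g$ of the form (6) have relaxations of error $\varepsilon$ with the same pattern. Every point of $S_f$ lies in a cell met by the relaxation of $S_g$, so it is within $2\varepsilon$ of $S_g$. Thus $\|f-g\|_\infty=O(\varepsilon)$. By orthogonality, every Chebyshev coefficient of $f-g$ has absolute value at most $2^d\|f-g\|_\infty$.

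A given pattern therefore confines each $\xi_\alpha$ to an interval of length $O(2^{-L}\rho^{|\alpha|})$. There are $\Omega(L^d)$ indices with $\rho^{|\alpha|}\le2^{L/2}$. By independence, the functions having a relaxation with that pattern are contained in an event of probability at most $2^{-c_1L^{d+1}}$, for some $c_1>0$ and all large $L$.

Let $s=\lfloor cL^{(d+1)/3}\rfloor$ with $0<c\le1$. Since $d\ge2$, we have $s^2(s+L)\le2c^2L^{d+1}$. For small enough $c$, Lemma 6 allows at most $2^{c_1L^{d+1}/2}$ patterns. The functions with $\sigma(S_f,2^{-L})\le s$ are then contained in an event of probability at most $2^{-c_1L^{d+1}/2}$. These probabilities are summable over $L$, and the Borel–Cantelli lemma completes the proof. □

The restriction to binary variables in Definition 1 is needed when coefficients are unrestricted. With one general integer variable $k$, every compact set has a relaxation of size $O(L)$. To see this, index the cells by an $O(L)$-bit integer $\tau$ that concatenates their coordinates. Let $\theta_j\in\{0,1\}$ indicate whether cell $j$ meets the set, and put $\theta=\sum_j\theta_j4^{-j-1}$. Lemma 2(b) forces $4^\tau\theta$, and the condition $\frac14\le4^\tau\theta-k\le\frac12$ can be met exactly when $\theta_\tau=1$. Theorem 3 shows that no such use of long coefficients is available with binary variables.

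## 4. Conclusion

For bounded analytic constraints in $n\ge2$ variables, the worst-case size of a mixed binary linear relaxation is $\Theta(\log^{\max(1,n/3)}(1/\varepsilon))$. The logarithmic size obtained from symmetry in [12] extends to every bounded analytic curve and surface, and to every bounded analytic region in $\mathbb{R}^3$. For functions of three or more variables, some additional structure is necessary, since almost every function of the form (6) requires a higher power of the logarithm.

These results concern the number of variables and constraints. Our formulations have dense matrices, large coefficients and very large implied constants. We have not tested them computationally, and we make no claim about the strength of their linear programming relaxations. The lower bound for $d\ge3$ is probabilistic. It remains open to exhibit a natural analytic constraint that needs more than logarithmic size, and to determine the optimal number of nonzero coefficients.
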